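# On the Limit Law of Graph Degeneracy and Consistent Estimation in the Edge-Degeneracy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limiting distribution of the degeneracy of $G(n,p)$ whenever $np\to\infty$ and $p$ is bounded away from $1$. It is an explicit Gaussian variable rounded down, and it is concentrated on two values exactly when $p=o((\log n/n)^{1/3})$. For constant $p$ we also find the large deviations. They give the free energy of the edge-degeneracy model at every fixed natural parameter, reveal a third-order phase transition, and show that maximum likelihood from a single network is consistent.

## 1 Introduction

A network is usually observed only once, so one large observation ought to determine the parameters of a model for it. Exponential random graph models (ERGMs) often fail this test. They may put their mass on nearly empty or nearly complete graphs, which is called *statistical degeneracy* [10]. Different parameters may give the same graph limit [6], and the models are rarely consistent under sampling [22]. Well-behaved families are known in special sparse settings [5, 19].

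Kim, Wilburne, Petrović and Rinaldo [16], following the core-based models of [15], proposed the edge-degeneracy (ED) model. Its sufficient statistics are the number of edges and the largest $k$ for which the $k$-core is non-empty. They described its polytope and its behavior for extreme parameters, and left open its behavior for fixed parameters and growing $n$. Rauh [21] later showed that normalized degeneracy is continuous in the cut metric. Graph limits, however, resolve the degeneracy only up to $o(n)$, and we will see that a fixed parameter moves it by $O(\sqrt{n/\log n})$.

The basic obstacle is that the law of the degeneracy has not been understood even in the Erdős–Rényi submodel. For *fixed* $k$, Pittel, Spencer and Wormald [20] located the threshold for a $k$-core, and Janson and Luczak [13] proved that its time of appearance is asymptotically normal. These results concern bounded average degree. To our knowledge no limit law was known for $np\to\infty$, even at $p=1/2$. The degeneracy plus one is the coloring number, so the question also belongs to the study of two-point concentration, pursued for the chromatic number in [1, 11] and for the domination number in [3].

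In this article we show (Theorem 4.5) that the degeneracy of $G(n,p)$ is asymptotically distributed as
$$\lfloor \kappa+wZ\rfloor,\qquad w=\Big(\frac{np^3(1-p)}{\log np}\Big)^{1/4},$$
where $Z$ is standard normal and $\kappa$ is explicit. This gives the exact threshold for two-point concentration. It also extends the threshold theorems of [13, 20] to every $k\to\infty$ with $k\le(1-\varepsilon)n$. We then compute the large deviations for constant $p$ (Theorem 5.3). From them we deduce that the ED model is never statistically degenerate at a fixed natural parameter, and that its maximum likelihood estimator (MLE) is consistent on all of $\mathbb R^2$ (Theorem 5.4).

Several devices come from earlier work: the death processes of [12], the activation times used for bootstrap percolation in [14], the switchings of [17], and the neighborhood trades of the curveball algorithm [4]. The main new step is a comparison of the peeling of a simple graph with independent processes, which stays accurate inside the critical window at all these densities.

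Section 2 defines the model. Section 3 studies two idealized peeling processes, Section 4 proves the limit law, and Section 5 treats the ED model. Section 6 discusses the consequences for inference.

## 2 The edge-degeneracy (ED) model

This section fixes notation and records the results we quote.

**Definition 2.1.** The *$k$-core* of a graph $G$ is its largest subgraph of minimum degree at least $k$. It is found by *peeling*, that is, by deleting vertices of degree below $k$ in any order. The *degeneracy* $\operatorname{degen}(G)$ is the largest $k$ with a non-empty $k$-core.

With $E(G)$ the number of edges, the ED model on labeled graphs with $n$ vertices is
$$P_{n,\theta}(G)=\exp\{\theta_1E(G)+\theta_2\operatorname{degen}(G)-\psi_n(\theta)\},\qquad\theta\in\mathbb R^2 .$$
This is $G(n,p)$ with $p=e^{\theta_1}/(1+e^{\theta_1})$, reweighted by $e^{\theta_2\operatorname{degen}(G)}$. In [16] the two statistics are divided by $\binom n2$ and $n-1$, which gives the same family. We use raw counts because the divided statistics are bounded and concentrated under $G(n,1/2)$. A fixed parameter in those coordinates therefore gives a law within $o(1)$ of $G(n,1/2)$ in total variation.

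Unless stated otherwise, $G=G(n,p)$ has degrees $d_v$, and
$$np\to\infty,\qquad\limsup p<1.\tag{2.1}$$
Put
$$q=1-p,\quad d=np,\quad\sigma=\sqrt{npq},\quad z=\sqrt{\log d},\quad t=\frac{\sigma}{pz},\quad w=p\sqrt t,\quad J=\lceil zt\rceil .$$
Then $t\ge n^{0.49}$, $pt\to\infty$ and $t/n\asymp1/(z\sqrt d)$. We write $\varphi,\Phi$ for the standard normal density and distribution function, and "whp" for "with probability tending to one".

**Definition 2.2.** For $3\le k\le n-2$ let
$$F_k(y)=\mathbb P(\mathrm{Bin}(n-2,y)\ge k-1),\qquad p_k=\min_{0<y\le1}\frac{y}{F_k(y)} .$$
The $p_k$ increase strictly. Let $\kappa=\kappa(p)$ be the piecewise linear function with $\kappa(p_k)=k$.

Besides standard concentration inequalities and large deviation theory, we use four facts.

* **(T1)** [8] If $B$ is a sum of independent variables bounded by $1$, with variance $v\to\infty$, then $\mathbb P(B<\mathbb EB+y\sqrt v)=\Phi(y)\big(1+O((1+|y|^3)/\sqrt v)\big)$ for $|y|\le v^{1/6}$.
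* **(T2)** [2, Ch. 2] If $N=\sum I_v$, where the indicators $I_v$ are decreasing functions of independent variables, then the total variation distance from $N$ to $\mathrm{Po}(\mathbb EN)$ is at most $\big(\operatorname{Var}N-\mathbb EN+2\sum(\mathbb EI_v)^2\big)/\mathbb EN$.
* **(T3)** (Rademacher–Menshov; see [18].) If $\mathbb E(Z_j-Z_i)^2\le A(j-i)$ for $0\le i\le j\le\ell$, then $\mathbb E\max_j(Z_j-Z_0)^2\le A\ell\log_2^2(2\ell)$.
* **(T4)** [9] If events $\mathcal A_v$ depend on independent variables, each variable affecting at most two events, then $\mathbb P(\bigcap\mathcal A_v)\le\prod\mathbb P(\mathcal A_v)^{1/2}$.

## 3 Geometry of the peeling process

After $j$ deletions, the number of vertices whose degree has fallen below $k$ is roughly
$$f(j)=n\big(1-F_k(p(1-j/n))\big).$$
Peeling stops when this number equals $j$. Near the threshold, $f(j)\approx te^{j/t-1}$, which touches the diagonal at $j=t$. So the outcome is decided by about $t$ vertices of unusually low degree.

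Call $k=k(n)$ *critical with offset $x\in\mathbb R$* if $(\kappa-k)/w\to x$.

**Lemma 3.1.** *If $k\sim d$, then $p_{k+1}-p_k\sim1/n$. Moreover,*
$$\kappa=d-\sigma\sqrt{\log\tfrac{d}{2\pi q}+2+o(1)}.\tag{3.1}$$
*If $k$ is critical with offset $x$, there is an integer $j_*\sim t$ such that:*

1. *$f(j_*)-j_*=-(x+o(1))\sqrt t$;*
2. *uniformly on $[0,3t]$, $f'=O(1)$ and $f(j)-j\ge f(j_*)-j_*+(j-j_*)^2/(6t)-o(\sqrt t)$;*
3. *$f(j)\ge2j$ on $[3t-1,J]$, and $f(J)/(z^2t)\to\infty$.*

*Proof.* The function $F_k$ has the log-concave density
$$b_k(y)=(k-1)\tbinom{n-2}{k-1}y^{k-2}(1-y)^{n-k-1}.$$
Its mode is $\bar y=(k-2)/(n-3)$, and $(\log b_k)'(y)=-(n-3)(y-\bar y)/(y(1-y))$. Let $k\sim d$ and $\omega=\sqrt{\bar y(1-\bar y)/n}$. Integrating, and discarding the tails by log-concavity, we get uniformly for $\zeta=O(z)$
$$b_k(\bar y+\zeta\omega)\sim\varphi(\zeta)/\omega,\qquad1-F_k(\bar y+\zeta\omega)\sim\Phi(-\zeta).\tag{3.2}$$
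The function $yb_k-F_k$ has derivative $yb_k'$, so it has a single positive zero $y_k=\bar y+\zeta_k\omega$. This is the minimizer in Definition 2.2, and $b_k(y_k)=1/p_k$. By (3.2), $\varphi(\zeta_k)\sim\sqrt{q/d}$. Hence $\zeta_k^2=\log\frac d{2\pi q}+o(1)$ and $1-F_k(y_k)\sim t/n$. Thus
$$np_k=k+n\omega\big(\zeta_k+(1+o(1))/\zeta_k\big).$$
In particular $\kappa\sim d$. Taking $k=\lfloor\kappa\rfloor$ and $\lceil\kappa\rceil$, for which $n\omega=\sigma+O(z)$, gives (3.1).

Since $F_k-F_{k+1}=yb_k/(k-1)$, the difference $1/p_k-1/p_{k+1}$ lies between $b_k(y_{k+1})/(k-1)$ and $b_k(y_k)/(k-1)$. Both are asymptotic to $n/k^2$, because $b_k(y_{k+1})\sim b_{k+1}(y_{k+1})$. So $p_{k+1}-p_k\sim1/n$.

If $k$ is critical, it follows that $p/p_k=1+(x+o(1))\sqrt t/n$. At the real point $j$ where $p(1-j/n)=y_k$, we have
$$f(j)\sim t,\qquad f(j)-j=ny_k\Big(\frac1p-\frac1{p_k}\Big)=-(x+o(1))\sqrt t,\qquad f'(j)=\frac p{p_k}.$$
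Let $j_*$ be the nearest integer. As $pt/n\sim\omega/\zeta_k$, the formulas above show that $f/t$, $f'$ and $tf''$ are all asymptotic to $e^{j/t-1}$ for $j=O(t)$. Taylor's formula gives (1) and (2). Finally, $f$ is convex on $[0,J]$, $f(3t)\sim e^2t$, and $f(J)=te^{(1+o(1))z}$. This gives (3). ∎

Once peeling has passed the bottleneck, it does not stop.

**Lemma 3.2.** *If $k\ge d-2z\sigma$, then whp the $k$-core is empty or omits fewer than $4z^2t$ vertices.*

*Proof.* A core on $r=n-j$ vertices spans at least $kr/2$ edges. If $j\ge4z^2t$, then $y:=pr/k\le1-j/(2n)$. A given $r$-set spans that many edges with probability at most $\exp\{-\frac{kr}2(y-1-\log y)\}$.

For $j\le n/2$ this is at most $\exp(-kj^2/(32n))$. There are at most $(en/j)^j$ sets, and $kj/n\ge3z\sigma\gg\log(en/j)$. For $r\le n/2$ the probability is at most $(en/r)^{-ckr}$ with an absolute $c>0$, and there are at most $(en/r)^r$ sets. Both union bounds sum to $o(1)$. ∎

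We now define two idealized processes, in which the vertices evolve independently given their initial degrees.

* In the **thinning model**, each of the $d_v$ edge-ends at $v$ has an independent $\mathrm{Exp}(1)$ lifetime, and $D_v(s)$ of them survive at time $s$. With $s_j=-\log(1-j/n)$, put
$$I_v(j)=\mathbf 1\{D_v(s_j)<k\},\qquad M_v(j)=\frac{D_v(s_j)}{(n-1)pe^{-s_j}}.$$
* In the **walk model** with parameter $p'$, the $S_v$ are independent random walks with $\mathrm{Bernoulli}(p')$ steps. Put $I_v(j)=\mathbf 1\{d_v-S_v(j)<k\}$ and $M_v(j)=1$.

In both models $j$ is an integer, $N(j)=\sum_vI_v(j)$ and $U(j)=\sum_vM_v(j)I_v(j)$.

**Proposition 3.3.** *Let $k$ be critical with offset $x$. Consider the thinning model, or the walk model with $p\ge n^{-1/4}$ and $p'=p(1\pm n^{-1/3})$. Then $N(J)\ge4z^2t$ whp, and*
$$\frac{U(j_*)-j_*}{\sqrt t}\Rightarrow\mathcal N(-x,1),\qquad\min_{0\le j\le J}(U(j)-j)=U(j_*)-j_*+o_P(\sqrt t).$$

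*Proof.* *A variance bound.* Let $\phi_v$ be a fixed function of $d_v$ and of the private randomness of $v$. Put $a(\phi)=\mathbb E[\phi_1\mid12\in G]-\mathbb E[\phi_1\mid12\notin G]$. Given the status of the pair $12$, the variables $\phi_1,\phi_2$ are independent, so their covariance is $pq\,a(\phi)^2$. Bessel's inequality for the edges at vertex $1$ gives $(n-1)pq\,a(\phi)^2\le\operatorname{Var}\phi_1$. Therefore
$$\operatorname{Var}\sum_v\phi_v=n\operatorname{Var}\phi_1+n(n-1)pq\,a(\phi)^2\le2n\,\mathbb E\phi_1^2.\tag{3.3}$$

*One-vertex estimates.* We claim that $\mathbb EN(j)\ge(1-o(1))f(j)$ for $j\le J$, that $\mathbb EN(j_*)\sim t$, and that for $j\le3t$
$$\mathbb EU(j)=f(j)+o(\sqrt t),\quad\mathbb E[N(j+1)-N(j)]=O(z^2),\quad a(I(j))=O(z^2/d).\tag{3.4}$$

In the thinning model, $D_1(s_j)\sim\mathrm{Bin}(n-1,y)$ with $y=p(1-j/n)$. Let $\pi=\mathbb P(\mathrm{Bin}(n-2,y)=k-1)$, so that $\pi\le f'(j)/(k-1)$. Direct computation gives $\mathbb EU(j)=f(j)$, $\mathbb EN(j)=f(j)+n(1-y)\pi$ and $|a(I(j))|\le\pi$. The derivative of $\mathbb EN(j)$ in $j$ is $(n-1)p\pi$. The claims follow from Lemma 3.1.

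In the walk model, (T1) gives, for $j\le J$,
$$\mathbb EN(j)=n\,\Phi\Big(\frac{k-d+jp'}\sigma\Big)\big(1+O(z^3/\sigma)\big).$$
It gives the same formula for $f(j)$, with $p$ in place of $p'$. Their ratio is $1+O(z^3/\sigma+zn^{-1/3})=1+o(t^{-1/2})$, since $t\le n^{5/8}$ and $\sigma=\Omega(n^{3/8})$. Differencing in $k$ shows that, for $j\le3t$, the variable $d_1-S_1(j)$ takes any given value $k+O(1)$ with probability $O(tz^3/(n\sigma))=O(z^2/d)$. This remains true when one edge is conditioned on, and the claims follow.

*Normality.* Each $M_v$ is a martingale with mean $1$. For $i\le j\le J$ it satisfies $\mathbb E(M_v(j)-1)^2=O(1/d)$ and $\mathbb E(M_v(j)-M_v(i))^2=O((j-i)/(nd))$. By (3.3),
$$\operatorname{Var}(U(j_*)-N(j_*))=O(n/d)=o(t).$$
By (3.3) and (3.4), $\operatorname{Var}N(j_*)\le\mathbb EN(j_*)+O(z^4/p)=\mathbb EN(j_*)+o(t)$. So (T2) shows that $N(j_*)$ is asymptotically Poisson, hence normal. Lemma 3.1(1) gives the stated limit.

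*The minimum.* For $i\le j\le 3t$,
$$|M_v(j)I_v(j)-M_v(i)I_v(i)|\le|M_v(j)-M_v(i)|+2(I_v(j)-I_v(i)).$$
By (3.3) and (3.4), (T3) applies to $\tilde U=U-\mathbb EU$ with $A=O(z^2)$. Whp, therefore, $|\tilde U(j)-\tilde U(j_*)|$ is at most $t^{0.45}$ for $|j-j_*|\le t^{0.8}$, and at most $t^{0.55}$ for all $j\le3t$. Outside the first range, the quadratic term in Lemma 3.1(2) exceeds $t^{0.6}/6$. This settles $j\le3t$.

Next, $\operatorname{Var}N(j)\le2\mathbb EN(j)$. By Chebyshev's inequality and Lemma 3.1(3), whp $N(J)\ge4z^2t$, and $N(j)\ge1.8j$ at all points $j=\lfloor it\rfloor\le J$ with integer $i\ge3$. By monotonicity, $N(j)\ge1.3j$ on $[3t,J]$. By Kolmogorov's inequality, the number of $v$ with $\min_{j\le J}M_v(j)<0.9$ has mean $O(n/d)=o(t)$. So whp $U(j)\ge1.1j$ on $[3t,J]$. ∎

## 4 Asymptotic distribution of the degeneracy

We reveal the degree sequence first, and then the edges as they are peeled. The unrevealed graph stays uniform subject to its degrees and to what is known about the vertex being deleted. We need its edge probabilities.

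**Lemma 4.1.** *Let $\Gamma$ be uniform among the graphs with degrees $c_v$, $\sum c_v=2m$, in which the adjacency of $u$ to each vertex of a set $R$ is prescribed. For $v\notin R\cup\{u\}$ let $P_v=\mathbb P(uv\in\Gamma)$.*

*(a) Suppose that all prescribed pairs are non-edges, that $|R|$ and all degrees are at most $\Delta$, and that $\Delta^2=o(m)$. Then $P_v=\frac{c_uc_v}{2m}(1+O(\Delta^2/m))$.*

*(b) For distinct $v,v'\notin R\cup\{u\}$, let $Q$ be the set of other vertices adjacent to exactly one of them. Then*
$$P_v-P_{v'}=\mathbb E\Big[\frac{c_v-c_{v'}}{|Q|}\,;\,u\in Q\Big].$$

*Proof.* (a) Replace edges $uv,ab,a'b'$ by $ua,bb',a'v$. Here the six vertices are distinct, except that $a=a'$ is allowed, and the result must be simple and respect $R$. A graph containing $uv$ admits $(2m)^2-O(m\Delta^2)$ such moves. A graph not containing $uv$ admits $c_uc_v(2m-O(\Delta^2))$ inverse moves. Double counting gives $P_v/(1-P_v)$, and hence (a).

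(b) Condition on everything except how $Q$ is divided between $v$ and $v'$. The division is uniform, and the sizes of its two parts differ by $c_v-c_{v'}$. ∎

Note that $|Q|=c_v+c_{v'}-2\gamma_{vv'}\ge|c_v-c_{v'}|$, where $\gamma_{vv'}$ is the number of common neighbors, plus one if $vv'$ is an edge. Peeling can only decrease $\gamma_{vv'}$.

### The case $p\le n^{-1/4}$.

**Proposition 4.2.** *If $p\le n^{-1/4}$ and $k$ is critical with offset $x$, then $\mathbb P(\operatorname{degen}(G)\ge k)\to\Phi(x)$.*

*Proof.* *The process.* Peel in *turns*. In each turn, take the first vertex $u$ with degree in $[1,k-1]$ and delete its edges one at a time, in random order. The other endpoint of a deleted edge is *hit*. When $m$ edges remain, the next deletion occurs at rate $2m$.

Let $m_s$ and $c_v(s)$ be the number of edges and the degrees at time $s$, and put $H(s)=\sum_vc_v(s)\mathbf 1\{c_v(s)\ge k\}$. The process stops at the first time $T$ with $2m_T=H(T)$, and the remaining edges form the $k$-core. Whp $2m_0\sim nd$, all degrees are at most $d\log n$, and fewer than $4dJ$ edges are deleted by time $\bar s=2J/n$.

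Call $v$ *waiting* if it has positive degree and its turn has not begun. Given the history, a waiting vertex is hit at some rate $c_v(s)\rho_v(s)$. We have $\rho_v=0$ if $v$ was already hit in the current turn. Otherwise $\rho_v=1+O(p\log^2n)$, by Lemma 4.1(a). By the random time change construction of Markov chains [7, Ch. 6], we can build the process from the thinning model so that, while $v$ is waiting,
$$c_v(s)=D_v(C_v(s)),\qquad C_v(s)=\int_0^s\rho_v .$$
We will show that all the clocks $C_v$ are nearly exact.

*The hitting probability.* We claim that whp, at the start of every turn before $\bar s$, each waiting $v$ has
$$P_v=\frac{c_uc_v}{2m}\big(1+O(n^{-0.04}t^{-1/2})\big).\tag{4.1}$$
If $d\le n^{0.6}$, then $p\sqrt t\le n^{-0.05}$, and Lemma 4.1(a) suffices.

Let $d>n^{0.6}$ and $\varepsilon=n^{-1/4}$. Since $D_v(2\bar s)\le c_v\le d_v$, whp all waiting vertices have degree within $\varepsilon d$ of $d$. The event that $\gamma_{vv'}(G)>2dp$ for some pair has probability $\exp(-\Omega(n^{0.2}))$. By Doob's inequality, whp its conditional probability stays below $n^{-5}$ throughout.

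Let $P_{vv'}$ be the probability that $uv$ and $uv'$ are both edges. Then $\mathbb P(u\in Q)=P_v+P_{v'}-2P_{vv'}$, and $P_v,P_{v'}=O(p)$. Multiplying Lemma 4.1(b) by $c_v+c_{v'}$ and rearranging gives
$$c_{v'}P_v-c_vP_{v'}=O\big(\varepsilon d(P_{vv'}+p^2)+n^{-4}\big).$$
Sum over waiting $v'\neq v$, using $\sum_{v'}P_{vv'}\le c_uP_v$. The result is $(2m-c_u)P_v-c_uc_v=O(\varepsilon pd^2)$. As $p\sqrt t\le n^{1/16}$, this proves (4.1).

*The clocks.* Consider the turns that start before $\bar s$, stopping if one of the properties above fails. Fix a turn, condition on the history at its start, and let $v$ be waiting. The duration $\tau$ of the turn is a sum of $c_u$ exponential variables, independent of which vertices are hit. It satisfies
$$\mathbb E\tau=\frac{c_u}{2m}(1+O(1/n)),\qquad\mathbb E[\tau^2e^{|\lambda|\tau}]=O(\mathbb E\tau/n)\quad\text{for }\lambda=o(n).$$
Let $\chi$ be the integral of $\rho_v-1$ over the turn. The expected integral of the hitting rate is $P_v$, so $\mathbb E\chi=P_v/c_v-\mathbb E\tau$. Also $|\chi|\le\tau$, and $|\chi|=O(\tau p\log^2n)$ unless $v$ is hit, which has probability $O(p\log n)$. From (4.1) and $e^y\le1+y+y^2e^{|y|}$,
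$$\log\mathbb Ee^{\lambda\chi}\le O(\mathbb E\tau)\Big(\frac{|\lambda|}{n^{0.04}\sqrt t}+\frac{\lambda^2p\log^2n}n\Big).$$
Take $\lambda=\pm n^{1.02}/\sqrt t$. The values $\mathbb E\tau$ sum to $O(zt/n)$ over the turns, so the right-hand sides sum to $o(1)$.

Put $\eta=n^{-1.01}\sqrt t$. By the maximal inequality for supermartingales, the partial sums of $\chi$ stay within $\eta/2$ of zero, except with probability $O(\exp(-n^{0.01}/2))$. Whp every turn lasts at most $n^{-1}\log^2n=o(\eta)$. Hence whp $|C_v(s)-s|\le\eta$ for all $s\le\min(T,\bar s)$ and all $v$, up to the moment $v$ stops waiting.

*Conclusion.* Let $\hat H(s)=\sum_vD_v(s)\mathbf 1\{D_v(s)\ge k\}$. A vertex has degree below $k$ when it stops waiting. Therefore
$$\hat H(s+\eta)\le H(s)\le\hat H((s-\eta)_+)\qquad(s\le\min(T,\bar s)).\tag{4.2}$$
The processes $m_s$ and $\sum_vD_v(s)$ are linear death processes, with rates $2$ and $1$. By Doob's inequality they stay within $O_P(\sqrt{dJ})=o_P(d\sqrt t)$ of $m_0e^{-2s}$ and $2m_0e^{-s}$. Also $2m_0=n(n-1)p+O_P(\sqrt{nd})$. So, uniformly for $j\le J$ and $s\le T$ with $|s-s_j|\le2\eta$,
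$$2m_s-\hat H(s_j)=(n-1)pe^{-s_j}\,(U(j)-j)+o_P(d\sqrt t).\tag{4.3}$$

Fix $\epsilon>0$. The following implications hold outside an event of probability $o(1)$.

* If $U(j_*)-j_*<-\epsilon\sqrt t$, then $T<s_{j_*}-\eta$, since otherwise (4.2) and (4.3) make $2m_s-H(s)$ negative at that time. Edges remain at time $T$, so the core is non-empty.
* If $U(j)-j>\epsilon\sqrt t$ for all $j\le J$, then (4.2) and (4.3) give $T>s_J+\eta$. The core then omits at least $N(J)\ge4z^2t$ vertices, and is empty by Lemma 3.2.

Apply Proposition 3.3 and let $\epsilon\to0$. ∎

### The case $p\ge n^{-1/4}$.

Here we delete one vertex per step. Let $L(j)$ count the vertices that, after $j$ steps, are deleted or have degree below $k$. Peeling stops at the first $j$ with $L(j)=j$. Put $r_0=n^{1.01}/\sqrt d$.

**Lemma 4.3.** *Let $p\ge n^{-1/4}$ and $K=d-(1+o(1))z\sigma$. For $r\ge r_0$, the probability that at least $r$ vertices have degree below $K$ is at most $n^{-r/200}$.*

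*Proof.* The degree sum of a given $r$-set has variance at most $r\sigma^2(1+r/n)$. By Bernstein's inequality, it is below $rK$ with probability at most $d^{-(1-o(1))r/(2+2r/n)}$. Multiply by $(en/r)^r$, treating $r\le nd^{-0.1}$ and $r>nd^{-0.1}$ separately. ∎

**Proposition 4.4.** *Let $p\ge n^{-1/4}$ and $k=d-(1+o(1))z\sigma$. Let $N^\pm$ be the counts in the walk models with parameters $p^\pm=p(1\pm\delta)$. There is a coupling in which*
$$N^-(j)\le L(j)\le N^+(j)\quad\text{for all }j\le J\text{ reached by the peeling},$$
*outside an exceptional event. This event has probability $o(1)$ if $\delta=n^{-1/3}$. It has probability $O(\exp(-n^{0.51}))$ if $\delta=n^{-0.1}$ and $p$ is bounded away from $0$.*

*Proof.* Let $W=\{v:d_v<k+\sigma\sqrt z\}$ and $\varepsilon=\delta/\log n$. Take uniform variables $\xi_{j,v}\in[0,1]$, independent of each other and of the degrees. Put $S^\pm_v(j)=\#\{i\le j:\xi_{i,v}\le p^\pm\}$.

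When $u$ is deleted at step $j$, query the remaining $v\in W$ one by one. Declare $uv$ an edge if $\xi_{j,v}$ is at most its conditional probability. Then reveal the other edges at $u$. Call a moment before or between these queries *regular* if:

1. all initial degrees are within $\varepsilon d$ of $d$, and $|W|\le r_0$;
2. the conditional probability that some $\gamma_{vv'}(G)$ exceeds $d(p+q/2)$ is at most $n^{-5}$;
3. no remaining vertex has lost more than $\sigma\sqrt z$ edges, and at most $\varepsilon d$ neighbors of $u$ have been found.

At a regular moment, $|Q|\ge dq/2$ outside the event in (2). Lemma 4.1(b) then gives $|P_v-P_{v'}|\le O(\varepsilon)(P_v+P_{v'})+n^{-5}$ for all unqueried $v,v'$. Since $r_0+J=o(\varepsilon n)$, the average of $P_{v'}$ is $p(1+O(\varepsilon))$. Hence $P_v\in[p^-,p^+]$ for every unqueried $v$, whether or not $v\in W$.

Conditions (1) and (2) hold throughout with the required probability, by Chernoff's bound, Lemma 4.3 and Doob's inequality. Until regularity first fails, the counts in (3) are dominated by binomial variables with means $p^+J\sim\sigma$ and $p^+r_0=o(\varepsilon d)$. So whp (3) holds throughout, and $S_v^+(J)\le\sigma\sqrt z$ for all $v$. In the second case of the proposition these last bounds are automatic, since $J\le\sigma\sqrt z$ and $r_0\le\varepsilon d$.

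On these events, vertices outside $W$ count in none of $N^-,L,N^+$. A remaining $v\in W$ has lost between $S_v^-(j)$ and $S_v^+(j)$ edges. A deleted vertex was already counted in $N^+$ when it was deleted. The inequalities follow. ∎

### The case of general $p$.

**Theorem 4.5.** *Under (2.1),*
$$\sup_{k\in\mathbb Z}\Big|\mathbb P\big(\operatorname{degen}(G(n,p))\ge k\big)-\Phi\Big(\frac{\kappa-k}w\Big)\Big|\longrightarrow0 .$$
*The same holds for $G(n,m)$, with $p=m/\binom n2$.*

*Proof.* By passing to subsequences, it suffices to treat a sequence $k$ with $(\kappa-k)/w\to x\in[-\infty,\infty]$, and with $p$ always on one side of $n^{-1/4}$.

Let $x$ be finite. The sparse case is Proposition 4.2. In the dense case, use Proposition 4.4 with $\delta=n^{-1/3}$. Outside an event of probability $o(1)$, the core is non-empty if $N^+(j_*)<j_*$. By Lemma 3.2, it is empty if $N^-(j)>j$ for all $j\le J$ and $N^-(J)\ge4z^2t$. By Proposition 3.3, these two events have limiting probabilities $\Phi(x)$ and $1-\Phi(x)$.

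If $x=\infty$, fix $A>0$, raise $k$ to $\lfloor\kappa-Aw\rfloor$, and then lower $p$ until $\kappa-k=Aw$. Both changes make a $k$-core less likely, and $w$ changes by a factor $1+o(1)$. So the lower limit of the probability is at least $\Phi(A)$, for every $A$. The case $x=-\infty$ is symmetric.

Finally, $nw/(n\sqrt p)=\sqrt{pt}\to\infty$. So whp $G(n,m)$ can be sandwiched between two binomial random graphs with parameters $p\pm o(w/n)$. By Lemma 3.1, this changes $\kappa$ by $o(w)$. ∎

**Corollary 4.6.** *Assume (2.1).*

1. *The degeneracy of $G(n,p)$ is whp one of two deterministic values if and only if $p=o((\log n/n)^{1/3})$.*
2. *If $p\gg(\log n/n)^{1/3}$, then $(\operatorname{degen}(G(n,p))-\kappa)/w\Rightarrow\mathcal N(0,1)$.*
3. *Let $k\to\infty$ with $\limsup k/n<1$. The number of edges at which the random graph process first has a $k$-core is asymptotically normal, with centering $\binom n2p_k$ and variance parameter $\frac n4\sqrt{k^3(1-k/n)/\log k}$.*

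*Proof.* The conditions in (1) and (2) say that $w\to0$ and $w\to\infty$, respectively. The variable $\lfloor\kappa+wZ\rfloor$ is concentrated on two values exactly when $w\to0$. For (3), apply the theorem to $G(n,m)$ with $m=\lfloor\binom n2p_k+xnw/2\rfloor$, and use Lemma 3.1. ∎

For example, the degeneracy of a uniformly random graph has Gaussian fluctuations of size $\frac12(n/\log n)^{1/4}$.

## 5 Asymptotic properties of the ED model

From now on, $p$ converges to a limit in $(0,1)$, so $t\asymp\sqrt{n/\log n}$. A fixed $\theta_2$ moves the degeneracy by order $t$, far outside the window of Theorem 4.5. We therefore study
$$X=\frac{\operatorname{degen}(G)-\kappa}{pt}.$$
In this section $k=\kappa+(x+o(1))pt$, and the walk models have parameters $p(1\pm n^{-0.1})$. The exceptional event in Proposition 4.4 is then negligible at speed $t$.

Let $B$ be a sum as in (T1), with mean $d+o(t)$ and variance $\sigma^2(1+O(n^{-0.1}))$. By (T1) and (3.1), locally uniformly in $y$,
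$$n\,\mathbb P(B<\kappa+ypt)\sim te^{y-1}.\tag{5.1}$$
Let $\mu$ be the measure on $[0,\infty)$ with distribution function $\mu(u)=e^{x+u-1}$, including an atom at $0$. Put $Y_v=t^{-1}\min\{j:I_v(j)=1\}$.

The next lemma says that the $Y_v$ behave like a Poisson process even on the exponential scale. It differentiates a Laplace transform, as in the proof of Janson's inequality and its adaptation in [3].

**Lemma 5.1.** *If $g$ is bounded, has compact support and has finitely many discontinuities, then in either walk model*
$$\frac1t\log\mathbb E\exp\sum_vg(Y_v)\to\int(e^g-1)\,d\mu .$$

*Proof.* Put $y_v=(d_v-k)/(pt)$. Given the degrees, the expectation is $\prod_v(1+h_n(y_v))$, where $h_n$ is bounded and bounded away from $-1$. The function $h_n$ equals $e^{g(0)}-1$ for $y<0$ and vanishes beyond a constant. For $y>0$ it converges to $e^{g(y)}-1$, locally uniformly off the discontinuities. We can therefore bound it above and below by Lipschitz functions whose integrals against $e^y\,dy$ are arbitrarily close. So it suffices to prove
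$$\frac1t\log\mathbb E\prod_v(1+h(y_v))\to c_h:=\int_{\mathbb R}h(y)e^{x+y-1}dy$$
for bounded Lipschitz $h$ with $\inf h>-1$ and $h=0$ on $[C,\infty)$.

For $\alpha\in[0,1]$ let $\Pi=\prod_v(1+\alpha h(y_v))$, and let $\Pi^*$ omit the factor $v=1$. Let $W$ be the set of vertices of degree below $k+Cpt$ in $G-1$. Then $\Pi^*\le e^{O(|W|)}$, while $\mathbb E\Pi^*\ge e^{-O(t)}$ by Jensen's inequality. By Lemma 4.3, the event $|W|\ge r_0$ contributes a superpolynomially small fraction of $\mathbb E\Pi^*$.

Condition on $G-1$ with $|W|<r_0\asymp n^{0.51}$. Then $\Pi^*$ depends only on the edges from $1$ to $W$. Since $h$ is Lipschitz, it varies by a factor of at most $e^{O(|W|/t)}=\exp(O(n^{0.02}))$. The number of these edges is within $n^{0.3}$ of $p|W|$, except with probability $\exp(-\Omega(n^{0.09}))$, so the exceptions are again negligible. Given any non-exceptional choice of the edges, (5.1) applies to $d_1$. Hence, uniformly in $\alpha$,
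$$\mathbb E[h(y_1)\Pi^*]=\frac tn(c_h+o(1))\,\mathbb E\Pi^*,\qquad\mathbb E\Pi\sim\mathbb E\Pi^*.$$
Thus $\frac{\partial}{\partial\alpha}\log\mathbb E\Pi=n\,\mathbb E[h(y_1)\Pi^*]/\mathbb E\Pi=t(c_h+o(1))$. Integrate over $\alpha$. ∎

We also need crude bounds far out in the tails.

**Lemma 5.2.** *For all $A,x_0\ge1$ there is $C$ such that the following hold for large $n$ and every integer $k=\kappa+xpt$.*

*(a) If $x\ge-x_0$ and $a:=x+j/t\ge C$, then the probability that the $k$-core is non-empty and omits exactly $j$ vertices is at most $e^{-Aat}$.*

*(b) If $x\le-C$, then $\mathbb P(\operatorname{degen}(G)<k)\le e^{-A|x|t}$.*

*Proof.* Let $\beta_j=n\,\mathbb P(\mathrm{Bin}(n-j,p)<k)$.

(a) Take $C\ge x_0$, so that $j\le2at$. Each omitted vertex has fewer than $k$ neighbors in the core, and the core has minimum degree at least $k$. These conditions involve disjoint sets of edges. By (T4), the probability is at most
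$$(e\beta_j/j)^j\exp\big(-(1-j/n)\beta_j/2\big).$$
Suppose $at\le n^{0.85}$. By (T1) and (3.1), $\beta_j\ge te^{a/3}/3$ when $a\le z^2/2$, and $\beta_j\ge n^{7/8-o(1)}$ otherwise. So $\beta_j/(at)$ is as large as we wish once $C$ is large. The bound is then at most $e^{-\beta_j/4}\le e^{-Aat}$.

If $at>n^{0.85}$, the average degree of the core exceeds $p(n-j)$ by $\Omega(n^{0.85})$. By Hoeffding's inequality this has probability at most $2^n\exp(-\Omega(n^{1.7}))$. That suffices, since $at=O(n)$ when $k\le n$.

(b) Let $j=\lceil2At\rceil$. Each of the first $j$ peeled vertices has fewer than $k$ neighbors among the other $n-j$ vertices. So the probability is at most $(e\beta_j/j)^j$. By (5.1) and the log-concavity of the binomial distribution function, $\beta_j\le te^{2A+0.9x}$. For large $C$ the bound is at most $e^{xj/2}$. ∎

Define
$$\Lambda(\lambda)=\begin{cases}\lambda^2/2,&\lambda\le0,\\[2pt]\lambda\log\dfrac{\lambda}{1-e^{-\lambda}},&\lambda>0.\end{cases}$$
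For $\lambda>0$ we have $\Lambda'(\lambda)=\log\frac\lambda{1-e^{-\lambda}}+1-\frac\lambda{e^\lambda-1}$. So $\Lambda'$ is a continuous increasing bijection of $\mathbb R$. Let $\Lambda^*$ be the Legendre transform of $\Lambda$.

**Theorem 5.3.** *If $p$ converges to a limit in $(0,1)$, then $X$ satisfies a large deviation principle with speed $t$ and rate function $\Lambda^*$. Moreover, $t^{-1}\log\mathbb Ee^{t\lambda X}\to\Lambda(\lambda)$ for every $\lambda\in\mathbb R$.*

*Proof.* Let $\ell(a,b)=a\log(a/b)-a+b$. Fix finitely many disjoint bounded intervals $A_i$, one of which may be $\{0\}$. By Lemma 5.1 and the Gärtner–Ellis theorem, the vector with entries $t^{-1}\#\{v:Y_v\in A_i\}$ satisfies a large deviation principle with rate $\sum_i\ell(a_i,\mu(A_i))$.

*The upper tail.* Let $x>0$, so that $\mu(u)>u$ for all $u$. The core is non-empty if $N^+(j)<j$ for some $j\le J$. Conversely, if peeling stops at a step between $ut$ and $u't$, then $N^-(\lfloor ut\rfloor)\le u't$. By Lemma 5.2(a), only a bounded range of $u$ matters. Taking a fine mesh of that range gives
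$$\frac1t\log\mathbb P(X\ge x)\to-\min_{u\geq0}\ell(u,\mu(u)).$$
The derivative of $\ell(u,\mu(u))$ is $\log(u/\mu(u))+\mu(u)-u$. It tends to $-\infty$ at $0$ and to $+\infty$ at infinity. At a zero, put $\lambda=\mu(u)-u>0$. Then $u=\lambda/(e^\lambda-1)$ and $\mu(u)=\lambda/(1-e^{-\lambda})$. It follows that $x=\Lambda'(\lambda)$, and that the minimum is
$$\lambda(1-u)=\lambda x-\Lambda(\lambda)=\Lambda^*(x).$$

*The lower tail.* Let $x<0$, $b=1-x$ and $g(u)=(b-\max(u,1))_+$. Then $\int(e^g-1)\,d\mu=b-1$. If the core is empty, then in the upper walk model
$$\sum_vg(Y_v)=\int_1^bN^+(\lfloor ut\rfloor)\,du\ge t\,\frac{b^2-1}2 .$$
Markov's inequality and Lemma 5.1 give $\mathbb P(X<x)\le\exp(-tx^2/2+o(t))$.

For the matching bound, let $d\nu=e^gd\mu$. Its distribution function is $e^{u-1}$ on $[0,1]$, $u$ on $[1,b]$, and $b-1+e^{u-b}$ afterwards. Thus $\nu(u)\ge\max(u,1/e)$, and
$$\int\ell(e^g,1)\,d\mu=\int_1^b\nu(u)\,du-(b-1)=\frac{x^2}2 .$$
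Fix a large $C$ and a small $\epsilon>0$. Take a mesh $0=u_0<\dots<u_r=C$ with gaps below $\epsilon/e$, so that $(1+\epsilon)\nu(u_i)>u_{i+1}$. Apply the large deviation lower bound near $(1+\epsilon)\nu$, and bound the discretized rate by Jensen's inequality. This gives
$$\mathbb P\big(N^-(\lfloor u_it\rfloor)>u_{i+1}t\text{ for all }i<r\big)\ge\exp\big(-t(x^2/2+O_C(\epsilon)+o(1))\big).$$
On this event, peeling lasts more than $Ct$ steps. By Lemma 5.2(a), the probability that it lasts so long and still leaves a core is exponentially smaller, once $C$ is large. Letting $\epsilon\to0$ gives $t^{-1}\log\mathbb P(X<x)\to-x^2/2=-\Lambda^*(x)$.

The function $\Lambda^*$ is continuous and strictly monotone on each side of $0$, so the two tail limits imply the large deviation principle. Lemma 5.2 supplies the moment condition in Varadhan's lemma, which gives the last statement. ∎

We can now describe the ED model at a fixed parameter.

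**Theorem 5.4.** *Fix $\theta\in\mathbb R^2$ and let $p=e^{\theta_1}/(1+e^{\theta_1})$.*

1. *The log-partition function satisfies*
$$\psi_n(\theta)=\binom n2\log(1+e^{\theta_1})+\theta_2\kappa+t\,\Lambda(p\theta_2)+o(t).$$
2. *Under $P_{n,\theta}$, the edge density converges in probability to $p$, and*
$$\operatorname{degen}(G)=\kappa+pt\,\big(\Lambda'(p\theta_2)+o_P(1)\big).$$
3. *For one graph drawn from $P_{n,\theta}$, the MLE exists whp and converges in probability to $\theta$.*

*Proof.* Part (1) is Theorem 5.3 with $\lambda=p\theta_2$.

Let $V=(E(G)-\binom n2p)/(n\sqrt t)$, and write a general parameter as $(\theta_1+h\sqrt t/n,\ \lambda/p)$. The density of the corresponding law with respect to $G(n,p)$ is
$$\exp\{t(hV+\lambda X-K_n(h,\lambda))\},\qquad K_n(h,\lambda)=\frac1t\log\mathbb Ee^{t(hV+\lambda X)}.$$
Tilting by $thV$ alone contributes $pqh^2/4+o(1)$ to $K_n$. It turns $G(n,p)$ into $G(n,p')$ with $p'=p+O(\sqrt t/n)$, and $\kappa(p')-\kappa(p)=o(t)$ by Lemma 3.1. Apply Theorem 5.3 to $p'$, noting that its convergence is locally uniform in $\lambda$ by convexity. We obtain
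$$K_n(h,\lambda)\to K(h,\lambda)=pqh^2/4+\Lambda(\lambda).$$
The limit is differentiable. So, by Chernoff's bound, $(V,X)$ converges in probability under $P_{n,\theta}$ to $\nabla K(0,p\theta_2)=(0,\Lambda'(p\theta_2))$. This gives (2).

The normalized log-likelihood $hV+\lambda X-K_n(h,\lambda)$ is concave. It converges in probability, uniformly on compact sets, to $\lambda\Lambda'(p\theta_2)-K(h,\lambda)$. This limit is strictly concave and has its maximum at $(0,p\theta_2)$. Hence, on any fixed circle around that point, the log-likelihood is whp smaller than at the center. By concavity its global maximum then exists and lies inside the circle. This proves (3). ∎

*Remarks.* As $\lambda\downarrow0$, $\Lambda(\lambda)=\lambda^2/2-\lambda^3/24+O(\lambda^5)$. So $\Lambda$ is twice continuously differentiable, and its third derivative jumps at $0$, its only singularity. At order $t$, the free energy therefore has a third-order phase transition along the Erdős–Rényi line $\theta_2=0$. The proof of Theorem 5.3 suggests the reason. To raise the degeneracy it is enough to halt the peeling at one moment, whereas to lower it the peeling must be kept alive over a whole interval.

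## 6 Discussion

At a fixed natural parameter, the ED model has density $e^{O(n)}$ with respect to $G(n,p)$, so its graph limit is the constant $p$ whatever the value of $\theta_2$. The model is also inconsistent under sampling [16]. Nevertheless, one large network determines both parameters. The information about $\theta_2$ is carried by order $\sqrt{n/\log n}$ vertices of low degree, and the limiting statistics vary continuously with $\theta$.

Theorem 4.5 also calibrates the degeneracy as a descriptive statistic. When $\theta_2=0$, the graph conditioned on its number of edges is $G(n,m)$. Comparing the observed degeneracy with $\lfloor\kappa+wZ\rfloor$, evaluated at the observed density, thus gives an asymptotically valid test of the Erdős–Rényi hypothesis throughout the range (2.1).

Two questions are not settled here. We have excluded $p\to1$, and we have not proved a limit law for the MLE. Theorem 5.4 leads us to conjecture that $w(\hat\theta_2-\theta_2)$ is asymptotically normal with variance $1/\Lambda''(p\theta_2)$.
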